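# Income inequality estimation with misspecified gamma mixtures: how many components are needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$th Gini index can be estimated by fitting a mixture of $k$ gamma distributions with a common rate and computing the index of the fit. We determine the worst-case error of this method when the fit maximizes the likelihood globally and the population need not belong to the model. Incomes are positive and, after division by their mean, have a bounded logarithmic moment and a bounded moment of some order $p>2$. The distribution function of log-income satisfies a Hölder condition of order $\gamma\in[0,1]$, where $\gamma=0$ means no restriction. When the constants defining this class are large enough, the worst-case error has exact order $k^{-1-\gamma}$. The lower bound is attained by gamma mixtures in which one component of small weight has a different rate. As a consequence, the parametric and U-statistic estimators agree up to $o_P(n^{-1/2})$, uniformly over the class, if and only if $k/n^{1/(2+2\gamma)}\to\infty$. We also give a single population for which the parametric estimator has a centered normal limit at rate $\sqrt n$ if and only if $k/\sqrt n\to\infty$.

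**Keywords.** Gamma mixture, $m$th Gini index, maximum likelihood, misspecification, lower bound.

## 1 Introduction

Gamma mixtures are a standard model for heterogeneous incomes (Chotikapanich and Griffiths, 2008). Those with a common rate are especially tractable, and they are weakly dense among positive laws (see Lee and Lin, 2010). Since a real population is not exactly such a mixture, it matters how much an inequality index is changed by the fitting.

We study this question for the $m$th Gini index of Gavilan-Ruiz et al. (2024), which is the Gini coefficient when $m=2$. Most of the available theory concerns its U-statistic estimator. Baydil et al. (2025) proved unbiasedness for $m=2$ under gamma populations. Vila, Saulo and Quintino (2026) computed the bias under common-rate mixtures and proved strong consistency and asymptotic normality. Vila and Quintino (2026) extended these results to a wider class of indices and obtained exact variances.

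Vila, Saulo and Quintino (2026) also use the index of the maximum likelihood fit as an estimator. They report favorable mean squared errors in simulations, but regard the common rate as restrictive for real data. Their limit theorems do not cover this parametric estimator.

The closest general results are of three kinds. Li and Barron (2000), Ghosal and van der Vaart (2001), Bochkina and Rousseau (2017) and Ma, Wu and Yang (2024) quantify approximation by finite mixtures, in log-likelihood or in divergences between densities. Coretto and Hennig (2025) prove that misspecified elliptical mixture fits of fixed order converge to their population versions. Bickel and Ritov (2003) and Nickl (2007) study when a density estimator can replace the empirical distribution at rate $\sqrt n$. To our knowledge, none of these gives the error of a fitted index as a function of the number $k$ of components when the common rate is estimated without constraint.

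Our objective is to find this error in the worst case. Under a logarithmic moment condition and a moment of order $p>1$, we show that it is $O(1/k)$. For $p>2$, its exact worst-case order is $k^{-1-\gamma}$ over classes in which log-income has a Hölder distribution function of order $\gamma\in[0,1]$. The upper bounds are deterministic and apply to empirical distributions. They extend the limit theorems of Vila, Saulo and Quintino (2026) to the parametric estimator. The lower bounds show how far this extension goes: uniform equivalence with the U-statistic estimator requires $k\gg n^{1/2}$ in general, and $k\gg n^{1/4}$ when log-income has a bounded density.

Section 2 fixes notation and collects the likelihood equations. Section 3 bounds the distance between a population and its fit. Sections 4 and 5 give the upper and lower bounds for the index, Section 6 derives the limit theorems, and Section 7 concludes.

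## 2 Preliminaries and definitions

Throughout, $P$ is the law of a positive random variable $X$ with $\mu=\mathbb E[X]<\infty$ and $\mathbb E|\log X|<\infty$. Its distribution and quantile functions are $F$ and $Q$. For $m\ge2$, the $m$th Gini index is the expected range of $m$ independent copies of $X$, divided by $m\mu$. Equivalently,

$$
IG_m(P)=\frac1\mu\int_0^1H(u)Q(u)\,du,\qquad H(u)=u^{m-1}-(1-u)^{m-1}. \tag{2.1}
$$

Note that $|H|\le1$ and $0\le H'\le2m$.

For an iid sample of size $n\ge m$, let $P_n$ be the empirical law. The U-statistic estimator $\widehat{IG}_m$ is the average range of the subsamples of size $m$, divided by $m\overline X$.

We write $g_{\alpha,\lambda}(x)=\lambda^\alpha x^{\alpha-1}e^{-\lambda x}/\Gamma(\alpha)$, $\psi=\Gamma'/\Gamma$ and $\mathbb E[V;E]=\mathbb E[V\mathbf 1_E]$. The positive constants $C$ and $c$ may change from line to line.

**Definition 2.1 (Fitted mixture).** Let $f_\theta=\sum_j\pi_jg_{\alpha_j,\lambda}$ range over mixtures with at most $k$ components, with all $\pi_j,\alpha_j,\lambda>0$. Put

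$$L_k(P)=\sup_\theta\mathbb E[\log f_\theta(X)].$$

The *fit* $P^{(k)}$ is the law with density $f_\theta$ for any maximizer $\theta$. If $P$ has at most $k$ support points, the likelihood is unbounded and we set $P^{(k)}=P$. The *parametric estimator* is

$$\widetilde{IG}_{m,k}=IG_m\big(P_n^{(k)}\big).$$

All bounds below hold for every choice of maximizer.

**Definition 2.2 (Classes of populations).** For $M\ge1$, let $\mathscr P(p,M)$ consist of the laws with $\mathbb E[(X/\mu)^p]\le M$ and $\mathbb E|\log(X/\mu)|\le M$. Put

$$
\omega_k(P)=\sup_{x>0}P\big([x,xe^{1/k}]\big),\qquad
e_k^2(P)=\inf_{y_1,\dots,y_k\ge0}\mathbb E\Big[\min_j(\sqrt X-\sqrt{y_j})^2\Big].
$$

For $\gamma\in[0,1]$, let $\mathscr P_\gamma(p,M)$ consist of those $P\in\mathscr P(p,M)$ with $\omega_j(P)\le Mj^{-\gamma}$ for all integers $j\ge1$.

The last condition is empty for $\gamma=0$. For $\gamma=1$ it says that $\log X$ has a density bounded by $M$. Also, $e_k(P)>0$ exactly when $P$ has more than $k$ support points.

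We use the following elementary properties.

**(P1)** $|IG_m(P_n)-\widehat{IG}_m|\le m^2/n$. Indeed, $m$ indices drawn with replacement are distinct except on an event of probability at most $m^2/n$. Given this event or its complement, each index is uniform, so the expected range lies in $[0,m\overline X]$.

**(P2)** $P([x,y])\le\omega_k(P)\{1+k\log(y/x)\}$ for $0<x\le y$.

**(P3)** The function $d(x,y)=x-y-y\log(x/y)$ satisfies $d(x,y)\ge(\sqrt x-\sqrt y)^2$. Moreover,
$$|x-y|\min\{1,|\log(x/y)|\}\le C(\sqrt x-\sqrt y)^2 .$$

**(P4)** The function $\psi$ is concave, $\psi'(\alpha)\le(1+\alpha)/\alpha^2$, and $1/(2\alpha)\le\log\alpha-\psi(\alpha)\le1/\alpha$. In particular, $0\le\alpha-e^{\psi(\alpha)}\le1$.

**(P5)** Stirling's lower bound and (P3) give, with $z=\sqrt{\lambda x}-\sqrt\alpha$,
$$xg_{\alpha,\lambda}(x)\le\sqrt\alpha\,e^{-z^2}\le(1+\sqrt{\lambda x})\,e^{-z^2/2}.$$

Given $\theta$, attach to $X$ a label $J$ with $\mathbb P(J=j\mid X)=\pi_jg_{\alpha_j,\lambda}(X)/f_\theta(X)$. We write $\mathbb E$ when $X\sim P$, and $\mathbb E_\theta$ when $X$ has density $f_\theta$. Set

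$$b_j=\alpha_j/\lambda,\qquad c_j=e^{\psi(\alpha_j)}/\lambda,\qquad\mu_j=\mathbb E[X\mid J=j].$$

**Proposition 2.1.** *If $e_k(P)>0$, a maximizer exists. Every maximizer satisfies*

$$
\mathbb P(J=j)=\pi_j,\qquad\mathbb E[\log X\mid J=j]=\log c_j,\qquad\sum_j\pi_jb_j=\mu. \tag{2.2}
$$

*These equations imply*

$$
\mu_j-c_j=\mathbb E[d(X,c_j)\mid J=j],\qquad b_j-c_j=\mathbb E_\theta[d(X,c_j)\mid J=j], \tag{2.3}
$$

$$
\mathbb E[d(X,c_J)]=\mathbb E_\theta[d(X,c_J)]\le\frac1\lambda,\qquad\sum_j\pi_j|\mu_j-b_j|\le\frac2\lambda, \tag{2.4}
$$

$$
e_k^2(P)\le1/\lambda\le2\mu\,\mathbb E[\log(\mu/X)]. \tag{2.5}
$$

*Proof.* By (P5),
$$\mathbb E[\log(Xf_\theta(X))]\le\log(1+\sqrt{\lambda\mu})-\lambda e_k^2(P)/2,$$
which tends to $-\infty$ as $\lambda\to\infty$. Since $1/\Gamma(\alpha)\le2\alpha$, we have $xf_\theta(x)\le2/|\log(\lambda x)|$ when $\lambda x<1$. By Fatou's lemma and (P5), the likelihood also tends uniformly to $-\infty$ as $\lambda\to0$. Thus $\lambda$ may be confined to a compact interval.

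Allow zero weights and $\alpha_j\in[0,\infty]$, with $g_{0,\lambda}=g_{\infty,\lambda}=0$. The parameter set is now compact, and the likelihood is upper semicontinuous by Fatou's lemma. A maximizer puts no weight on the shapes $0$ and $\infty$, because moving that weight to any other shape increases the likelihood.

The partial derivatives of $\log f_\theta(x)$ are locally bounded by a multiple of $1+x+|\log x|$. We may therefore differentiate under the expectation in the weights, the shapes and the rate, which gives (2.2).

Equation (2.3) follows, since also $\mathbb E_\theta[\log X\mid J=j]=\log c_j$. Averaging it and using $b_j-c_j\le1/\lambda$ gives (2.4). The first inequality in (2.5) follows from (P3). The second follows from (P4), because
$$\mathbb E[\log X]\le\psi(\lambda\mu)-\log\lambda\le\log\mu-1/(2\lambda\mu).\qquad\square$$

In particular, $P$ and $P^{(k)}$ have the same mean.

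## 3 Distance between a population and its fit

Let $\mathscr F_1$ be the set of 1-Lipschitz functions on $[0,\infty)$. Let $\mathscr F_2$ consist of those $\phi\in\mathscr F_1$ whose derivative is locally absolutely continuous on $(0,\infty)$, with $|x\phi''(x)|\le1$ almost everywhere. Define

$$\zeta_\beta(P,P')=\sup_{\phi\in\mathscr F_\beta}\Big|\int\phi\,d(P-P')\Big|,\qquad\beta=1,2.$$

Thus $\zeta_1$ is the Wasserstein distance, which equals the $L^1$ distance between quantile functions.

Theorem 3.3 bounds both distances. When the fitted rate is at least $k^2$, the likelihood equations suffice. The rate can be much smaller, and we then compare the fit with mixtures at all larger rates up to order $k^2$. This takes two lemmas. Constants in this section depend only on $p$, $q$ and $M$.

The first lemma combines the gradient inequality of Lindsay (1983) with local moment matching, as used for normal mixtures by Zhang (2009) and Ma, Wu and Yang (2024).

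**Lemma 3.1.** *Let $1\le q<p$, $r=\lceil2q\rceil$ and $k\ge3r+3$. Let $P\in\mathscr P(p,M)$ have mean $1$, and let $1/(2M)\le t\le3k^2$. Then every mixture $f_\nu=\int g_{\alpha,t}\,\nu(d\alpha)$ satisfies*

$$\mathbb E[\log f_\nu(X)]\le L_k(P)+C(t/k^2)^q.$$

*Proof.* **Step 1: the best mixing law.** Write $g_\alpha=g_{\alpha,t}$. The compactness argument of Proposition 2.1 applies to probability measures on $[0,\infty]$. It gives a law $\nu$ on $(0,\infty)$ maximizing $\mathbb E[\log f_\nu(X)]$, and it suffices to treat this $\nu$.

Compare $\nu$ with $(1-u)\nu+u\delta_\alpha$ and let $u\downarrow0$. Fatou's lemma gives $\mathbb E[g_\alpha(X)/f_\nu(X)]\le1$ for all $\alpha>0$. Equality holds for $\nu$-almost every $\alpha$, since the $\nu$-average is $1$.

Let $A$ have conditional law $g_\alpha(X)\nu(d\alpha)/f_\nu(X)$ given $X$. Because $(tx)^zg_\alpha(x)=g_{\alpha+z}(x)\Gamma(\alpha+z)/\Gamma(\alpha)$,

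$$\mathbb E[(tX)^z\mid A]\le\Gamma(A+z)/\Gamma(A),\qquad z>-A. \tag{3.1}$$

The two sides agree at $z=0$, so their derivatives agree there:

$$\mathbb E[\log(tX)\mid A]=\psi(A). \tag{3.2}$$

Put $v(\alpha)=\sqrt{1+\alpha}/\alpha$ and $Z=\{\log(tX)-\psi(A)\}/v(A)$. Take $z=\pm1/(2v(A))$ in (3.1). Since $|z|\le A/2$ and $\psi'(A/2)\le4v^2(A)$, Taylor's formula gives

$$\mathbb E[e^{|Z|/2}\mid A]\le2e^{1/2}. \tag{3.3}$$

By (3.2) and (P4), $A\le1+t\,\mathbb E[X\mid A]$. Also $1/\alpha=\psi(1+\alpha)-\psi(\alpha)\le1-\psi(\alpha)$ for $\alpha\le1$, so (3.2) gives $\mathbb E[1/A]\le1+M+\log(2M)$.

Set $T=1+t$ and $K=\lfloor k/(3r+3)\rfloor$. We have shown that

$$
B:=(T/K^2)^q\{1+A^{-1}+(A/T)^p\}\quad\text{satisfies}\quad\mathbb E[B]\le C(t/k^2)^q. \tag{3.4}
$$

**Step 2: a partition of the shapes.** Let $\varepsilon=\min\{1,p-q\}/(2q)$. Cut $(0,\infty)$ at the points

$$(i/K)^{1/\varepsilon},\qquad\{1+i(\sqrt T-1)/K\}^2,\qquad T(K/i)^{1/\varepsilon},\qquad i=1,\dots,K.$$

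This gives two end cells and $3K-2$ inner cells. Every inner cell $I=[a,b)$ has $b\le Ca$. For $A\in I$, put $h=(b-a)v(A)$. The spacing of the grid gives

$$
h\le\frac CK\times\begin{cases}A^{-\varepsilon},&A<1,\\ \sqrt T,&1\le A<T,\\ \sqrt T\,(A/T)^{1/2+\varepsilon},&A\ge T.\end{cases}
$$

Hence $h^{2q}\le CB$ on the inner cells.

We shall replace the restriction of $\nu$ to each cell by a measure with the same mass and at most $r+1$ atoms. Let $f_I$ and $\tilde f_I$ be the corresponding parts of the old and new mixtures. Then $\tilde f=\sum_I\tilde f_I$ has at most $k$ components, and the log-sum inequality gives

$$
\mathbb E\Big[\log\frac{f_\nu(X)}{\tilde f(X)}\Big]\le\sum_{I:\,\nu(I)>0}\mathbb E\Big[\log\frac{f_I(X)}{\tilde f_I(X)};A\in I\Big]. \tag{3.5}
$$

**Step 3: inner cells.** For $I=[a,b)$, put $x_I=e^{\psi(a)}/t$. By Carathéodory's theorem, $r+1$ atoms in $[a,b]$ suffice to preserve the mass and the integrals of $\alpha^ig_\alpha(x_I)$ for $0\le i<r$. With $y=\log(x/x_I)$,

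$$\frac{f_I(x)}{\tilde f_I(x)}=\frac{\mathbb E[e^{yV}]}{\mathbb E[e^{y\tilde V}]},$$

where $V$ and $\tilde V$ take values in $[0,b-a]$ and have equal moments of all orders below $r$.

Let $D=(b-a)|y|$. The logarithm of this ratio is always at most $D$. When $D\le1$, Taylor's formula bounds it by $CD^r$.

At $x=X$ and $A\in I$, we have $D\le h|Z|+Ch^2$. Also $\min\{D,D^r\}\le D^s$ for every $s\in[1,r]$. Use $s=2q$ if $h|Z|\ge h^2$, and $s=q$ otherwise. This gives

$$\log\{f_I(X)/\tilde f_I(X)\}\le Ch^{2q}(1+|Z|^{2q}).$$

By (3.3), the inner cells contribute at most $C\,\mathbb E[B]$ to (3.5).

**Step 4: end cells.** Move the mass of an end cell $I$ to its endpoint $b\in(0,\infty)$. By the log-sum inequality, (3.2) and the convexity of $\log\Gamma$, its contribution is at most

$$\mathbb E\Big[\log\frac{g_A(X)}{g_b(X)};A\in I\Big]\le\mathbb E\big[(A-b)\{\psi(A)-\psi(b)\};A\in I\big].$$

If $A<b=K^{-1/\varepsilon}$, the integrand is at most $2b/A\le2B$. If $A\ge b=TK^{1/\varepsilon}$, it is at most
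$$2A\log(A/b)\le CA(A/b)^{p-1}\le CB,$$
because $(p-1)/\varepsilon\ge2q$. The lemma follows from (3.4) and (3.5). $\square$

The Kullback–Leibler divergence of $P$ from its fit is infinite whenever $P$ has an atom. We show that it becomes small after Poisson sampling. Under both $\mathbb E$ and $\mathbb E_\theta$, let $N_s$ be Poisson with mean $sX$ given $(X,J)$. Let $\rho$ and $\rho_\theta$ be the two mass functions of $(J,N_s)$, and put $\kappa_s=\sum\rho\log(\rho/\rho_\theta)$.

**Lemma 3.2.** *Let $P$, $q$ and $k$ be as in Lemma 3.1, and let $\theta$ be a maximizer with $\lambda<k^2$. Then*

$$\kappa_s\le C(s/k^2)^q,\qquad\lambda\le s\le2k^2.$$

*Proof.* Under $\mathbb E_\theta$, the conditional density of $X$ given $(J,N_s)=(j,l)$ is $g_{\alpha_j+l,\lambda+s}$. Define

$$f^*=\sum_{j,l}\rho(j,l)\,g_{\alpha_j+l,\lambda+s}.$$

This is one EM update of the weights, after $f_\theta$ has been rewritten as a mixture with rate $\lambda+s$. Bayes' formula gives
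$$f^*(X)/f_\theta(X)=\mathbb E[(\rho/\rho_\theta)(J,N_s)\mid X].$$
By Jensen's inequality, $\kappa_s\le\mathbb E[\log f^*(X)]-L_k(P)$. Since $\lambda\ge1/(2M)$ by (2.5), Lemma 3.1 applies with $t=\lambda+s\le2s$. $\square$

**Theorem 3.3.** *Let $\beta\in\{1,2\}$ and $p>\beta$. There is $C=C(p,M)$ such that, for all $P\in\mathscr P(p,M)$ and $k\ge1$,*

$$\zeta_\beta(P,P^{(k)})\le C\mu k^{-\beta}.$$

*Proof.* By scaling, assume $\mu=1$, and put $q=(p+\beta)/2$. Since $\zeta_\beta\le2$, we may assume that $k$ is as large as Lemma 3.1 requires. We may also assume $e_k(P)>0$.

Write $\Delta[\xi]=\mathbb E[\xi]-\mathbb E_\theta[\xi]$. By (2.2), $\Delta$ vanishes on functions of $J$.

For $\phi\in\mathscr F_2$, $x>0$ and $y\ge0$, Taylor's formula and (P3) give

$$
|\phi(y)-\phi(x)-\phi'(x)(y-x)|\le\min\{(y-x)^2/x,\ C(\sqrt y-\sqrt x)^2\}. \tag{3.6}
$$

For such $\phi$, put $h_j(x)=\phi(x)-\phi(c_j)-\phi'(c_j)(x-c_j)$. Then

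$$\Delta[\phi(X)]=\Delta[h_J(X)]+\sum_j\pi_j\phi'(c_j)(\mu_j-b_j). \tag{3.7}$$

Suppose first that $\lambda\ge k^2$. By (2.4), (P3) and the Cauchy–Schwarz inequality, $|X-c_J|$ has mean at most $2/\sqrt\lambda$ under both laws. This settles $\beta=1$. The case $\beta=2$ follows from (2.4), (3.6) and (3.7). From now on $\lambda<k^2$, and we write $N=N_\lambda$ and $\kappa=\kappa_\lambda$.

**Step 1: passing from $X$ to $N$.** We claim that, for any functions $\phi_j\in\mathscr F_\beta$,

$$\big|\Delta[\phi_J(X)]-\Delta[\phi_J(N/\lambda)]\big|\le Ck^{-\beta}. \tag{3.8}$$

Let $V\ge0$ have mean $x>0$. Then $|\mathbb E[\phi_j(V)]-\phi_j(x)|$ is at most $\sqrt{\operatorname{Var}V}$ if $\beta=1$, and at most $(\operatorname{Var}V)/x$ if $\beta=2$. Applied to $N_s/s$ given $(X,J)$, as in the approximation of Szász (1950), this gives

$$\big|\Delta[\phi_J(X)]-\Delta[\phi_J(N_s/s)]\big|\le2s^{-\beta/2}. \tag{3.9}$$

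Let $S_l$ be binomial with parameters $l$ and $1/2$, and put $u_s(j,l)=\phi_j(l/s)-\mathbb E[\phi_j(2S_l/s)]$. By Poisson thinning,

$$\Delta[\phi_J(N_s/s)]-\Delta[\phi_J(2N_{s/2}/s)]=\Delta[u_s(J,N_s)].$$

The same variance bounds give $|u_s(j,l)|\le\sqrt l/s$ if $\beta=1$, and $|u_s(j,l)|\le1/s$ if $\beta=2$. Thus $u_s^2(J,N_s)$ has mean at most $s^{-\beta}$ under both laws. Since $\sum(\sqrt\rho-\sqrt{\rho_\theta})^2\le\kappa_s$, the Cauchy–Schwarz inequality and Lemma 3.2 yield

$$|\Delta[u_s(J,N_s)]|\le2s^{-\beta/2}\sqrt{\kappa_s}\le Ck^{-q}s^{(q-\beta)/2}.$$

Sum over $s=2\lambda,4\lambda,\dots$, stopping at the value in $[k^2,2k^2)$, and apply (3.9) at that value. As $q>\beta$, this proves (3.8).

**Step 2: Lipschitz functions of $N$.** We use the standard transportation argument (see Boucheron, Lugosi and Massart, 2013, Chapter 4). If one law has divergence $D$ from another, their expectations satisfy $\mathbb E_1[\xi]\le D+\log\mathbb E_0[e^\xi]$. Hence, if $\log\mathbb E_0[e^{z(\xi-\mathbb E_0\xi)}]\le Vz^2$ for $|z|\le z_0$, optimizing over $z$ gives

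$$|\mathbb E_1[\xi]-\mathbb E_0[\xi]|\le2\sqrt{VD}+2D/z_0. \tag{3.10}$$

Under $\mathbb E_\theta$, the variable $N$ is negative binomial given $J$, and

$$
\log\mathbb E_\theta[e^{z(N-\alpha_j)}\mid J=j]=-\alpha_j\{z+\log(2-e^z)\}\le C\alpha_jz^2,\qquad|z|\le\tfrac12. \tag{3.11}
$$

A bound of the same form holds for every centered 1-Lipschitz function $\xi$ of $N$. To see this, symmetrize with an independent copy and use $\cosh(z(\xi-\xi'))\le\cosh(z(N-N'))$.

Since $J$ has the same law in both models, $\kappa$ is the $\pi$-average of the conditional divergences given $J$. Apply (3.10) conditionally and then use the Cauchy–Schwarz inequality. For any set $\mathcal J$ of labels, we get

$$
\sum_{j\in\mathcal J}\pi_j\big|\mathbb E[\xi\mid J=j]-\mathbb E_\theta[\xi\mid J=j]\big|\le C\Big(\kappa\sum_{j\in\mathcal J}\pi_j\alpha_j\Big)^{1/2}+C\kappa. \tag{3.12}
$$

For $\beta=1$, take all labels and $\xi=\lambda\phi(N/\lambda)$. Since $\sum_j\pi_j\alpha_j=\lambda$ and $\kappa\le C\lambda/k^2$, we obtain $|\Delta[\phi(N/\lambda)]|\le C/k$. Together with (3.8), this proves the theorem for $\beta=1$. In the remaining steps $\beta=2$, so $q>2$.

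**Step 3: the first term of (3.7).** We claim that

$$
|\Delta[h_J(X)]|\le Ck^{-2}\quad\text{whenever } h_j/2\in\mathscr F_2\text{ and }h_j(c_j)=h_j'(c_j)=0\text{ for all }j. \tag{3.13}
$$

Put $\xi=\lambda h_J(N/\lambda)$. By (3.6) and (P4), $|\xi|\le C\{1+(\sqrt N-\sqrt{\alpha_J})^2\}$.

The event $(\sqrt N-\sqrt{\alpha_J})^2\ge y$ implies $|N-\alpha_J|\ge\max\{y,\sqrt{y\alpha_J}\}$. By (3.11) and Chernoff's bound, it has probability at most $2e^{-cy}$ under the fitted model. So $\xi$ has a uniformly bounded exponential moment, and (3.10) applies with $V=C$ and $z_0=c$. Therefore
$$|\Delta[\xi]|\le C(\sqrt\kappa+\kappa)\le C\lambda/k^2 .$$
Now (3.8) gives (3.13).

**Step 4: the second term of (3.7).** Since $\sum_j\pi_j(b_j-\mu_j)=0$, it suffices to show that

$$\sum_j\pi_j(b_j-\mu_j)_+\le Ck^{-2}. \tag{3.14}$$

Put $R=(k^2/\lambda)^{q-2}>1$. By (3.12) with $\xi=N$, the labels with $\alpha_j\le R$ contribute at most $C(\sqrt{R\kappa}+\kappa)/\lambda\le Ck^{-2}$.

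Now let $\alpha_j>R$ and $b_j>\mu_j$. Define $h_j=d(\cdot,c_j)$ on $[c_j/2,\infty)$, and continue it by its tangent line on $[0,c_j/2]$. Set $h_j=0$ for all other labels. These functions satisfy the conditions in (3.13), and $0\le h_j\le d(\cdot,c_j)$. By (2.3),

$$
b_j-\mu_j\le\mathbb E_\theta[h_j(X)\mid J=j]-\mathbb E[h_j(X)\mid J=j]+\mathbb E_\theta[d(X,c_j);X<c_j/2\mid J=j].
$$

On $\{X<c_j/2\}$ we have $d(X,c_j)\le b_j\log(b_j/X)$. For $y\ge\log2$, Chernoff's bound for the gamma law gives

$$\mathbb P_\theta\big(\log(b_j/X)\ge y\mid J=j\big)\le e^{-\alpha_j(e^{-y}-1+y)}\le e^{-\alpha_jy/4}.$$

The last expectation above is therefore at most
$$C\lambda^{-1}\alpha_j2^{-\alpha_j/4}\le C\lambda^{-1}\alpha_j^{-1/(q-2)}\le Ck^{-2}.$$
Summing with weights $\pi_j$ and using (3.13) proves (3.14), and with it the theorem. $\square$

## 4 Upper bound for the error of the fitted index

The index is not linear in the distribution, so we need one more comparison. It is a weighted version of an inequality of Rio (2009) between Wasserstein and Zolotarev distances.

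**Lemma 4.1.** *If $P$ and $P'$ are laws on $(0,\infty)$ with finite means and quantile functions $Q$ and $\tilde Q$, then*

$$\int_0^1\Big(\sqrt{\tilde Q(u)}-\sqrt{Q(u)}\Big)^2du\le18\,\zeta_2(P,P').$$

*Proof.* Let $U_+$ be the union of the open intervals $(Q(u),\tilde Q(u))$ with $Q(u)<\tilde Q(u)$. Define $U_-$ with the roles reversed. These sets are disjoint, because both quantile functions are nondecreasing. Put

$$\eta_\pm(x)=\min\Big\{1,\inf_{y>0,\ y\notin U_\pm}|\log(x/y)|\Big\},\qquad\phi'=\eta_+-\eta_-.$$

Then $\phi/2\in\mathscr F_2$. Let $(y,z)$ be one of the intervals. On it $\phi'$ has the sign of $\tilde Q(u)-Q(u)$, and on its middle third $|\phi'|\ge(z-y)/(3z)$. Hence

$$\phi(\tilde Q(u))-\phi(Q(u))\ge\frac{(z-y)^2}{9z}\ge\frac{(\sqrt z-\sqrt y)^2}9.$$

Integrate over $u$. $\square$

**Theorem 4.2.** *Let $P\in\mathscr P(p,M)$, $k\ge1$ and $m\ge2$. With $C=C(p,M)$,*

$$
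\big|IG_m(P^{(k)})-IG_m(P)\big|\le\begin{cases}C/k,&\text{if }p>1,\\[2pt] Cm\,\omega_k(P)/k,&\text{if }p>2.\end{cases}
$$

*Proof.* Assume $\mu=1$. The two laws have the same mean, so the first bound follows from (2.1) and Theorem 3.3 with $\beta=1$.

For the second, write $\omega=\omega_k(P)$. Since $\mathbb P(|\log X|\le2M)\ge1/2$, property (P2) gives $k\omega\ge c$. Define

$$\bar F(x)=k\int_0^{1/k}F(xe^y)\,dy,\qquad\phi'(x)=H(\bar F(x)).$$

Then $|\bar F-F|\le\omega$ and $0\le x\bar F'(x)\le k\omega$. In particular, $\phi/(Cmk\omega)\in\mathscr F_2$.

Let $\tilde Q$ be the quantile function of $P^{(k)}$. By (2.1),

$$
IG_m(P^{(k)})-IG_m(P)=\int\phi\,d(P^{(k)}-P)+\int_0^1\!\!\int_{Q(u)}^{\tilde Q(u)}\{H(u)-H(\bar F(x))\}\,dx\,du.
$$

The first term is at most $Cmk\omega\,\zeta_2(P,P^{(k)})$ in absolute value.

Let $I_u$ be the closed interval with endpoints $Q(u)$ and $\tilde Q(u)$. Since $F(Q(u)-)\le u\le F(Q(u))$, every $x\in I_u$ satisfies

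$$|u-\bar F(x)|\le\omega+P(I_u)\le2\omega+Ck\omega\min\{1,|\log(\tilde Q(u)/Q(u))|\}.$$

By (P3) and Lemma 4.1, the second term is at most $Cm(\omega\zeta_1+k\omega\zeta_2)$ in absolute value. Theorem 3.3 completes the proof. $\square$

**Remark 4.3.** Theorem 4.2 requires no density, so it applies to every positive data set, with $M$ computed from the sample. The proof of its first bound also shows that the Lorenz curves of $P$ and $P^{(k)}$ differ by at most $C/k$ everywhere.

## 5 Lower bound for the error of the fitted index

We now show that Theorem 4.2 has the right order. The examples put most of their mass very close to $\ell$ points and spread a small part diffusely. The diffuse part keeps $\lambda^{-1/2}$ at least of order $1/k$. Because the rate is common, the concentrated part is then widened by the same amount, and inequality is overstated.

Let $\tau_i=1+(i-1)/\ell$ and $\mathcal T=\{\tau_1,\dots,\tau_\ell\}$.

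**Lemma 5.1.** *For $m\ge2$ and $K\ge1$ there are $\varepsilon_0,c>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\mu\in[1/2,3]$ and $e_k(P)>0$. Suppose that, for some $0\le w\le K\sqrt\varepsilon\,e_k(P)$,*

$$\mathbb E[1+X;\operatorname{dist}(X,\mathcal T)>w]\le K\varepsilon. \tag{5.1}$$

*Suppose also that one of the following holds:*

*(a) $\ell=1$ and $\mathbb E[\log(\mu/X)]\le K\varepsilon$;*

*(b) $\ell\le\varepsilon k$, $w\le\varepsilon/\ell$, $P\in\mathscr P(2,K)$ and $\omega_\ell(P)\le K/\ell$.*

*Then $IG_m(P^{(k)})-IG_m(P)\ge c\,e_k(P)/\ell$.*

*Proof.* Constants depend only on $m$ and $K$, and $\varepsilon$ is taken small in terms of them. Put $\sigma=\lambda^{-1/2}$. By (2.5), $e_k(P)\le\sigma\le C$, so $w\le K\sqrt\varepsilon\,\sigma$. By (P5),

$$g_{\alpha,\lambda}(x)\le C/\sigma\qquad\text{for all }\alpha>0\text{ and }x\in[1/2,3]. \tag{5.2}$$

**Step 1: $\sigma\le C\sqrt\varepsilon/\ell$.** In case (a), this follows from (2.5).

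In case (b), apply Theorem 3.3 with $\beta=1$ to $\phi=\min\{\operatorname{dist}(\cdot,\mathcal T),1/\ell\}$:

$$\mathbb E_\theta[\phi(X)]\le w+K\varepsilon/\ell+C/k\le C_1\varepsilon/\ell.$$

So the fit puts mass at least $1/2$ within distance $r=2C_1\varepsilon/\ell$ of $\mathcal T$. Gamma densities are unimodal, so comparing a sum with an integral and using (5.2) gives
$$\sum_ig_{\alpha,\lambda}(\tau_i+y)\le\ell+C/\sigma,\qquad |y|\le r.$$
Hence $1/2\le2r(\ell+C/\sigma)$, and $\sigma\le C\varepsilon/\ell$.

In both cases it follows that $w\le1/(4\ell)$.

**Step 2: $\mathbb E|X-\mu_J|\le C\sqrt\varepsilon\,\sigma$.** By (2.3), (2.4) and (P3), both $\sqrt X$ and $\sqrt{\mu_J}$ are within $\sigma$ of $\sqrt{c_J}$ in $L^2$. Thus

$$\mathbb E[(\sqrt X-\sqrt{\mu_J})^2]\le4\sigma^2,\qquad\mathbb E|\mu_J-b_J|\le2\sigma^2. \tag{5.3}$$

Let $\Omega$ be the event that $X$ is farther than $w$ from the point of $\mathcal T$ nearest to $\mu_J$, with ties broken by a fixed rule. On $\Omega$, either $\operatorname{dist}(X,\mathcal T)>w$, or $X$ is within $w$ of another point of $\mathcal T$. In the latter case $X\le3$ and $|X-\mu_J|\ge1/(4\ell)$, so $|\sqrt X-\sqrt{\mu_J}|\ge c/\ell$. By (5.1), (5.3) and Step 1,

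$$\mathbb E[X;\Omega]\le K\varepsilon+C\ell^2\sigma^2\le C\varepsilon.$$

Since $|x-y|\le2\sqrt x\,|\sqrt x-\sqrt y|+(\sqrt x-\sqrt y)^2$, the Cauchy–Schwarz inequality gives $\mathbb E[|X-\mu_J|;\Omega]\le C\sqrt\varepsilon\,\sigma$.

On $\Omega^c\cap\{J=j\}$, the variable $X-\mu_j$ stays in an interval of length $2w$. Also $\mathbb E[X-\mu_j;J=j]=0$. Therefore

$$\mathbb E[|X-\mu_j|;\Omega^c,J=j]\le\big|\mathbb E[X-\mu_j;\Omega,J=j]\big|+2w\pi_j.$$

Summing over $j$ proves the claim.

**Step 3: the population.** Let $\mathcal R(V)$ be the expected range of $m$ independent copies of $V$. Write $X=Q(U)$ with $U$ uniform. By (2.1) and the rearrangement inequality, $\mathcal R(V)\ge m\,\mathbb E[VH(U)]$, with equality for $V=X$. As $\mathbb E[X-\mu_J\mid J]=0$,

$$\mathcal R(X)-\mathcal R(\mu_J)\le m\,\mathbb E\big[(X-\mu_J)\{H(U)-H(F(\mu_J))\}\big].$$

The bound $\omega_\ell(P)\le K/\ell$ holds in both cases. So (P2) gives
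$$|U-F(\mu_J)|\le K/\ell+K\min\{1,|\log(X/\mu_J)|\}.$$
Also $|\mathcal R(\mu_J)-\mathcal R(b_J)|\le m\,\mathbb E|\mu_J-b_J|$. Using (P3), (5.3) and the first two steps, we obtain

$$\mathcal R(X)-\mathcal R(b_J)\le C\ell^{-1}\mathbb E|X-\mu_J|+C\sigma^2\le C\sqrt\varepsilon\,\sigma/\ell. \tag{5.4}$$

**Step 4: the fit.** By (5.3) and the first two steps, $\mathbb E|X-b_J|\le C\sqrt\varepsilon\,\sigma$. By (5.1) and Markov's inequality, there is $\eta=C\sqrt\varepsilon\,\sigma\le1/(4\ell)$ such that the numbers $u_i=\mathbb P(|b_J-\tau_i|\le\eta)$ have sum at least $1/2$.

Let $Y_1,\dots,Y_m$ be independent draws from the fit, and let $B_1,\dots,B_m$ be the means of their components. The $B_l$ are independent copies of $b_J$. Let $E$ be the event that, for some $i$, both $B_1$ and $B_2$ are within $\eta$ of $\tau_i$ and all other $B_l$ are within $\eta$ of $\{\tau_1,\dots,\tau_i\}$. By the Cauchy–Schwarz inequality,

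$$\mathbb P(E)=\sum_iu_i^2(u_1+\dots+u_i)^{m-2}\ge\frac1\ell\Big(\int_0^{1/2}y^{m/2-1}dy\Big)^2=\frac c\ell.$$

Condition on $B_1,\dots,B_m$. By Jensen's inequality, the expected maximum of the $Y_l$ is at least $\max_lB_l$, and their expected minimum is at most $\min_lB_l$.

On $E$, Jensen's inequality and (5.2) give, conditionally, $\mathbb E|Y_1-Y_2|\ge\mathbb E|Y_1-B_2|\ge c\sigma$. Since $2\max\{Y_1,Y_2\}=Y_1+Y_2+|Y_1-Y_2|$, the expected maximum then exceeds $\max_lB_l$ by at least $c\sigma/2-2\eta$. For small $\varepsilon$, this gives

$$\mathcal R(Y_1)-\mathcal R(b_J)\ge c\sigma/\ell.$$

Subtract (5.4), divide by $m\mu$, and use $\sigma\ge e_k(P)$. $\square$

For $\gamma\in[0,1]$ and $0<\varepsilon<1$, put $\ell=\max\{1,\lfloor(\varepsilon k)^\gamma\rfloor\}$ and $\Lambda=k^2/\varepsilon^3$. Define

$$
\Pi_k=\frac{1-\varepsilon}\ell\sum_{i=1}^\ell\mathrm{Gamma}(\Lambda\tau_i,\Lambda)+\varepsilon\,\mathrm{Gamma}(1,1),\qquad
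\Pi_\infty=(1-\varepsilon)\delta_1+\varepsilon\,\mathrm{Gamma}(1,1).
$$

Only one component of $\Pi_k$ violates the common-rate assumption. For $\gamma=0$, the mixture $\Pi_k$ has just two components.

**Theorem 5.2.** *For each $m\ge2$ there are $\varepsilon,c>0$ such that the following hold for all $\gamma\in[0,1]$.*

*(i) For every $p>1$ there is $M_0=M_0(m,p)$ such that $\Pi_k\in\mathscr P_\gamma(p,M_0)$ for all $k$.*

*(ii) For every $k\ge1$, the law $P=\Pi_k$ satisfies $IG_m(P^{(k)})-IG_m(P)\ge ck^{-1-\gamma}$.*

*(iii) If $k=k_n$ satisfies $k^{1+\gamma}\le n^{2/3}$ and the sample is drawn from $\Pi_k$, then*

$$\mathbb P\big(\widetilde{IG}_{m,k}-\widehat{IG}_m\ge ck^{-1-\gamma}\big)\longrightarrow1.$$

*For $\gamma=0$, statements (ii) and (iii) also hold with $\Pi_\infty$ in place of $\Pi_k$.*

*Proof.* (i) The mean of $\Pi_k$ lies in $[1,2]$. Every component has shape at least $1$ and mean in $[1,2]$. So $\mathbb E[\log^2X]$ and each positive moment are bounded uniformly in $k$, $\gamma$ and $\varepsilon$.

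An interval $I=[x,xe^{1/j}]$ contains at most $1+4\ell/j$ points of $\mathcal T$. By Chebyshev's inequality, the component with mean $\tau_i\notin I$ gives it mass at most $\min\{1,2/(\Lambda\operatorname{dist}^2(\tau_i,I))\}$. These bounds sum to at most $C$, because $\Lambda\ge\ell^2$. Property (P5) also gives $\sum_ixg_{\Lambda\tau_i,\Lambda}(x)\le C\sqrt\Lambda$. Combining the two estimates, with $C$ absolute,

$$\omega_j(\Pi_k)\le\frac Cj+\frac C\ell\min\Big\{1,\frac{\sqrt\Lambda}j\Big\}. \tag{5.5}$$

Since $\min\{1,y\}\le y^\gamma$ and $\ell\ge(\varepsilon k)^\gamma/2$, this is at most $C\varepsilon^{-5/2}j^{-\gamma}$. This proves (i) once $\varepsilon$ is fixed below.

(ii) We verify the hypotheses of Lemma 5.1 with $w=\varepsilon/k$ and an absolute constant $K$.

Divide $[1,2]$ into $4k$ equal intervals. Each has $\Pi_k$-mass at least $\varepsilon/(32k)$. Given any $k$ points, at least $k$ of the intervals lie at distance at least $1/(4k)$ from all of them. On the square-root scale this distance is at least $1/(12k)$. Thus

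$$e_k(P)\ge\frac{\sqrt\varepsilon}{96k}\quad\text{whenever each interval has }P\text{-mass at least }\frac\varepsilon{64k}. \tag{5.6}$$

In particular, $w\le96\sqrt\varepsilon\,e_k(\Pi_k)$.

If $V\sim\mathrm{Gamma}(\Lambda\tau_i,\Lambda)$, then $\mathbb P(|V-\tau_i|>w)\le2\varepsilon$ and $\mathbb E|V-\tau_i|\le2\varepsilon$. So the left side of (5.1) is at most $10\varepsilon$.

If $\ell=1$, then $\mu=1$, and (P4) gives $\mathbb E[\log(\mu/X)]\le1/\Lambda+\varepsilon\le2\varepsilon$. This is case (a). If $\ell\ge2$, then $\ell\le\varepsilon k$, and case (b) follows from the moment bounds and (5.5).

Fix an absolute $K$ for which these conditions hold with a factor of two to spare, and then fix $\varepsilon\le\min\{\varepsilon_0,1/4\}$. Lemma 5.1, (5.6) and $\ell\le k^\gamma$ give (ii).

(iii) The same hypotheses hold for $P_n$ with probability tending to one. The conditions on sample averages follow from Chebyshev's inequality, since the relevant variances are uniformly bounded. By Chernoff's bound, the condition in (5.6) fails with probability at most $4k\exp\{-\varepsilon n/(256k)\}$, which tends to zero.

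Finally, $\ell\le n^{1/3}$, and the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\sup_j|\omega_j(P_n)-\omega_j(P)|\le2\|F_n-F\|_\infty=O_P(n^{-1/2}) \tag{5.7}$$

uniformly in $P$, where $F_n$ is the empirical distribution function. Apply Lemma 5.1 to $P_n$, and use (P1) together with $1/n=o(k^{-1-\gamma})$.

For $\Pi_\infty$, the same verifications apply with $\ell=1$ and $V=1$. $\square$

Theorems 4.2 and 5.2 together give the exact order.

**Corollary 5.3.** *Let $m\ge2$, $\gamma\in[0,1]$, $p>2$ and $M\ge M_0(m,p)$. There are $c,C>0$, depending only on $m$, $p$ and $M$, such that for all $k\ge1$,*

$$ck^{-1-\gamma}\le\sup_{P\in\mathscr P_\gamma(p,M)}\big|IG_m(P^{(k)})-IG_m(P)\big|\le Ck^{-1-\gamma}.$$

*For $\gamma=0$, it is enough that $p>1$.*

**Remark 5.4.** For $p=1$ the worst-case error does not tend to zero. Put mass $\varepsilon4^{-i}/(2k)$ at $4^i$ for $i=1,\dots,2k$, and the remaining mass at $1$. This law belongs to $\mathscr P(1,1)$ and satisfies (5.1) and (a) with $w=0$. The intervals $[\frac34 2^i,\frac54 2^i]$ are disjoint, so any $k$ points miss at least $k$ of them. Hence $e_k^2(P)\ge\varepsilon/32$, and Lemma 5.1 bounds the error below by a constant independent of $k$.

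**Remark 5.5.** In case (a), Lemma 5.1 uses only the equations (2.2). For $\gamma=0$, the lower bounds therefore hold at every stationary point of the likelihood, including every fixed point of the EM algorithm.

## 6 Strong consistency and asymptotic normality

We turn to sampling properties, with $m$ fixed and $k=k_n$ deterministic. Vila, Saulo and Quintino (2026, Theorems 6.1 and 6.2) prove that $\widehat{IG}_m\to IG_m(P)$ almost surely when $0<\mu<\infty$. When $\mathbb E[X^2]<\infty$, they also prove that

$$\sqrt n\,\{\widehat{IG}_m-IG_m(P)\}\xrightarrow{\ \mathscr D\ }N(0,\chi^2) \tag{6.1}$$

for a variance $\chi^2$ depending on $P$ and $m$. Recall that we assume $X>0$ and $\mathbb E|\log X|<\infty$.

**Theorem 6.1.** *If $\mathbb E[X^p]<\infty$ for some $p>1$ and $k_n\to\infty$, then $\widetilde{IG}_{m,k_n}\to IG_m(P)$ almost surely. If $\mathbb E[X^2]<\infty$ and $k_n/\sqrt n\to\infty$, then*

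$$\sqrt n\,\{\widetilde{IG}_{m,k_n}-IG_m(P)\}\xrightarrow{\ \mathscr D\ }N(0,\chi^2). \tag{6.2}$$

*For $P=\Pi_\infty$, the left side of (6.2) converges to a centered normal law if and only if $k_n/\sqrt n\to\infty$.*

*Proof.* By the strong law, there is $M$ such that, almost surely, $P_n\in\mathscr P(p,M)$ for all large $n$. For these $n$, Theorem 4.2 and (P1) give

$$|\widetilde{IG}_{m,k}-\widehat{IG}_m|\le C/k+m^2/n\qquad\text{for every }k.$$

This proves the first two assertions.

Now let $P=\Pi_\infty$, and suppose that $k_n/\sqrt n$ is bounded along a subsequence. By Theorem 5.2, there is $a>0$ such that $\sqrt n(\widetilde{IG}_{m,k_n}-\widehat{IG}_m)\ge2a$ with probability tending to one along it. By (6.1), the probability that the left side of (6.2) is at least $a$ then has lower limit greater than $1/2$ along the subsequence. This excludes every centered normal limit. $\square$

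**Theorem 6.2.** *Let $\gamma\in[0,1]$, $p>2$ and $M\ge M_0(m,p)$. Then*

$$\sup_{P\in\mathscr P_\gamma(p,M)}\mathbb P\Big(\sqrt n\,\big|\widetilde{IG}_{m,k_n}-\widehat{IG}_m\big|>a\Big)\longrightarrow0\qquad\text{for every }a>0$$

*if and only if $k_n/n^{1/(2+2\gamma)}\to\infty$. In that case (6.2) holds for every $P\in\mathscr P_\gamma(p,M)$.*

*Proof.* Fix $\delta>0$. By Chebyshev's inequality, $\overline X/\mu\in[1/2,2]$ with probability tending to one, uniformly over the class. By Markov's inequality and (5.7), there is then $M'$ such that

$$P_n\in\mathscr P(p,M')\qquad\text{and}\qquad\omega_{k_n}(P_n)\le Mk_n^{-\gamma}+M'n^{-1/2}$$

with probability at least $1-\delta-o(1)$, again uniformly. On this event, Theorem 4.2 and (P1) give

$$\sqrt n\,\big|\widetilde{IG}_{m,k_n}-\widehat{IG}_m\big|\le C\big(\sqrt n\,k_n^{-1-\gamma}+k_n^{-1}+n^{-1/2}\big).$$

This proves sufficiency, and (6.2) follows from (6.1).

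Conversely, suppose that $k_n^{1+\gamma}/\sqrt n$ is bounded along a subsequence. Theorem 5.2, applied to $P=\Pi_{k_n}$, shows that the supremum tends to one along it for some $a>0$. $\square$

## 7 Concluding remarks

Under the moment conditions above, the maximum likelihood fit of a common-rate gamma mixture estimates the $m$th Gini index whether or not the model is true, provided it has enough components. No upper restriction on their number is needed. For uniform root-$n$ equivalence with the U-statistic estimator, the threshold is $n^{1/2}$ components in general and $n^{1/4}$ when log-income has a bounded density. Gamma mixtures with only two distinct rates already force these thresholds.

The upper bounds concern global maximizers, so they need not apply to local maxima or two-stage fits. We have not evaluated the constants. For $\gamma>0$, the populations that prove necessity change with $k$, and a fixed smooth population may need fewer components. It remains open whether $p>2$ can be weakened in the second bound of Theorem 4.2, and what the exact worst-case rate is when $k$ is chosen by an information criterion.
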